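\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}

\title{Depth lets gradient descent on the logistic loss tolerate
Massart noise at polylogarithmic width}
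\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data separated by the neural tangent kernel with margin $\gamma$ is known to be
learnable by gradient descent on the logistic loss, using a two-layer ReLU
network of polylogarithmic width. That guarantee needs clean labels. This work
shows that the same loss also succeeds with noisy labels, provided the network
is deep. For every input distribution with margin $\gamma$ and every Massart
noise of rate $\rho_0$, gradient descent with weight decay, run jointly on all
blocks of a stochastic residual network, reaches test error $\rho_0+\epsilon$.
The width is $\gamma^{-8}$ times a polylogarithmic factor, and the depth, sample
size and number of steps are $\poly(1/\gamma,1/\epsilon)$. Neither the network
nor the algorithm depends on $\rho_0$, and the bound improves when the noise
decays away from the decision boundary. In contrast, there is a distribution
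with an inverse polynomial margin on which a $2/d$ fraction of random label
flips forces test error $1/4$ on every two-layer network of subexponential norm
that approximately minimizes the logistic risk. The analysis compares a trained
network with the one obtained by repeating an inner block and deleting the last
block.
\end{abstract}

\section{Introduction}\label{sec:intro}

Margins give one of the few accounts of neural network training that assume
nothing about the shape of the input distribution. \citet{jt20} show that if
the neural tangent kernel (NTK) separates the data with margin $\gamma$, then
gradient descent on the logistic loss brings the test error of a narrow
two-layer ReLU network below any $\epsilon$, in $\poly(1/\gamma,1/\epsilon)$
steps. They ask whether gradient descent can learn something that the NTK
cannot, and what can be said about deeper and residual networks.

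Label noise makes both questions concrete. Under \emph{Massart noise} of rate
$\rho_0$, the label of $x$ is flipped with an arbitrary unknown probability
$\rho(x)\le\rho_0$. Minimizing a convex loss over a linear model can fail even
when $\rho(x)$ is constant \citep{ls10}, and error $\rho_0+\epsilon$ was first
attained, for halfspaces, by an algorithm designed for the purpose
\citep{dgt19}. Networks, however, are routinely trained on noisy labels with the
unmodified logistic loss. It has been unclear whether this can give a comparable
guarantee.

\paragraph{Our contributions.}
We show that it can, and that depth is what makes the difference. Under the
margin assumption of \citet{jt20} and Massart noise, gradient descent on the
logistic loss of a deep residual network achieves test error $\rho_0+\epsilon$
with polynomially many steps and samples. Two-layer networks and dot-product
kernels that minimize the same loss need an exponential norm to do so. To our
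knowledge, this is the first distribution-free polynomial guarantee under
Massart noise for end-to-end training with the logistic loss.

The network has a fixed random ReLU layer and a scalar residual stream with a
small amount of injected noise. All residual blocks start from zero and are
trained together, with one step size and one weight decay parameter.
\begin{description}
\item[Section~\ref{sec:erm}] analyzes the nonconvex training problem, with no
assumption on the data. Gradient descent reaches, in polynomially many steps, a
network whose residual is nearly uncorrelated with every function that one more
block could compute from the input \emph{and the network's own output}
(cf.\ Theorem~\ref{thm:erm}).

\item[Section~\ref{sec:gen}] turns this into a test error bound
(cf.\ Theorem~\ref{thm:gen} and Corollary~\ref{cor:massart}). One bound covers
Massart noise, noise that decays with the margin, and additional adversarial
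flips. The width is $\gamma^{-8}$ up to logarithmic factors, as in the noiseless
result of \citet{jt20}, and no parameter depends on the dimension.

\item[Section~\ref{sec:sgd}] treats online stochastic gradient descent (SGD).
With the score function estimator of the gradient, SGD runs in polynomial time.
With backpropagation through a single sampled forward pass, it does so unless
the gradients explode (cf.\ Theorem~\ref{thm:sgd}).

\item[Section~\ref{sec:depth}] proves the lower bound for shallow models. It
holds on a distribution that two-layer networks learn efficiently when the
labels are clean, and it does not depend on how the loss is minimized
(cf.\ Theorem~\ref{thm:lb}).

\item[Section~\ref{sec:open}] lists what remains unresolved.
\end{description}

\subsection{Related work}

Our starting point is \citep{jt20}, whose margin assumption goes back to
\citet{ncs19}. Later work reduces the width to $\widetilde O(\gamma^{-2})$
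\citep{mosw22,t23} and covers deep networks in the kernel regime \citep{cczg21},
again for separable data. With label noise, \citet{lso20} analyze early stopping
on clustered inputs. \citet{fcg21} compare two-layer leaky ReLU networks with
the best halfspace, and lose a factor $1/\gamma$ or a square root in the error.
\citet{jlt21} approach the Bayes risk, at a cost that depends on how well a
shallow network can approximate the true conditional probabilities. In
Theorem~\ref{thm:lb}, such an approximation needs an exponential norm.

Error $\rho_0+\epsilon$ is the standard benchmark under Massart noise; for
general halfspaces, improving on it is hard in the statistical query model
\citep{nt22}. \citet{ckmy20} introduce noise bounded by a monotone function of
the margin, and certify suboptimality by conditioning on the value of the
current predictor. We use both ideas. \citet{ckst24} and \citet{dz24} reach
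$\rho_0+\epsilon$ with $\widetilde O(1/(\gamma^2\epsilon^2))$ samples by
reweighting a loss that depends on $\rho_0$. These algorithms can be run on
kernel features, and their bounds are much smaller than ours. Our aim is to show
that a network trained with the usual loss needs no such design. Our lower bound
combines the polynomial smoothness argument that \citet{dls14} use against
kernels with the harmonic analysis that \citet{d17} uses against two-layer
networks.

The conclusion of Theorem~\ref{thm:erm} is a form of multicalibration
\citep{hkrr18}. Splitting on the current prediction is also what makes boosting
by branching programs tolerate noise \citep{ks05}. \citet{bghn23} show that a
predictor is calibrated when post-processing cannot lower its loss, and
informally conjecture that SGD on deep networks ends at such predictors.
Theorem~\ref{thm:erm} proves a statement of this kind for one architecture.

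For residual networks, \citet{hals18} and \citet{d26} obtain guarantees by
training one block at a time. \citet{bpv22} train all blocks jointly and prove
convergence when the initial loss is small enough. Like the last two works, we
use blocks that are linear in their trained weights. \citet{al19} separate
three-layer residual networks from kernels, and \citet{b26} and \citet{clw26}
give distribution-free separations between learned and fixed features. Our
comparison argument is modeled on the conservation of energy across depth in
$\ell_2$-regularized residual networks \citep{o23,jk24}. We need a version at
approximate stationary points, with errors that are polynomial rather than
exponential in the norm of the weights.

\subsection{Notation}

Examples $(x,y)$ have $x\in\R^d$, $\|x\|=1$ and $y\in\{-1,+1\}$. Write
$\sigma(z):=\max\{0,z\}$ and $\ell(z):=\ln(1+e^{-z})$.

Given a width $m$ and a bandwidth $K\ge2$, draw independently for $1\le s\le m$
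\[
  w_s\sim\cN(0,I_d),\qquad \ln\omega_s\sim\mathrm{unif}[-\ln K,\ln K],\qquad
  \theta_s\sim\mathrm{unif}[0,2\pi],
\]
and let $W$ have rows $w_s$. These are never trained. Each ReLU is gated by a
sinusoidal encoding of a scalar state $h$, which gives the feature vector
$\phi(x,h)\in\R^m$ with
\[
  \phi_s(x,h):=\frac{\sigma(\ip{w_s}{x})}{\max\{\sqrt m,\|\sigma(Wx)\|\}}
  \cos(\omega_sh+\theta_s).
\]
Thus $\|\phi\|\le1$, $\|\partial_h\phi\|\le K$ and
$\|\partial_h^2\phi\|\le K^2$.

A network of depth $L$ has weights $A=(A_1,\ldots,A_L)$ with $A_l\in\R^m$. Let
$\tau:=1/L$ and fix any noise level $\nu\in(0,1]$. With independent standard
Gaussians $\xi_0,\ldots,\xi_L$, the network computes
\begin{equation}\label{eq:net}
  h_0:=\nu\xi_0,\qquad
  h_l:=h_{l-1}+\tau\ip{A_l}{\phi(x,h_{l-1})}+\nu\sqrt\tau\,\xi_l,
\end{equation}
and outputs $h_L$. On weights we use the inner product
$\ip{A}{A'}:=\tau\sum_l\ip{A_l}{A'_l}$. Compared with the Euclidean one, this
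only rescales the step size and the weight decay.

The risk, the objective with weight decay $\lambda\in(0,1]$, and the error are
\[
  \cR(A):=\E\,\ell(yh_L),\qquad F(A):=\cR(A)+\frac\lambda2\|A\|^2,\qquad
  \err(A):=\bbP(yh_L\le0),
\]
where we average over both the example and $\xi$. Gradient descent starts from
$A^{(0)}:=0$ and sets $A^{(t+1)}:=A^{(t)}-\eta\nabla F(A^{(t)})$. Define
\[
  B:=\sqrt{8/\lambda},\qquad \beta:=20B/\nu^2.
\]
Then $F(0)\le3$, and $F(A)\le4$ implies $\|A\|\le B$. The letter $C$ denotes
absolute constants that may change from line to line, and $C_0$ is a
sufficiently large absolute constant. Similarly, $P$ denotes any quantity
bounded by $(K/(\nu\lambda))^C$. It never depends on $L$, $m$ or $d$.

\section{Empirical risk minimization}\label{sec:erm}

Throughout this section the features are fixed, and the examples follow an
arbitrary distribution, such as the uniform distribution on a training set. We
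do not show that gradient descent finds a global minimizer of $F$. We control
instead
\[
  \Gamma(A):=\bigl\|\E\bigl[y\ell'(yh_L)\,\phi(x,h_L)\bigr]\bigr\|,
\]
the rate at which an additional block on top of the network could lower the
risk. For a model that is linear in its weights, stationarity makes the residual
$y\ell'(yh_L)$ orthogonal to a fixed set of functions of $x$. The features in
$\Gamma$ also depend on the prediction $h_L$.

\begin{theorem}\label{thm:erm}
Let $L\ge(K/(\nu\lambda))^{C_0}$. Every $A$ with $F(A)\le4$ and
$\|\nabla F(A)\|\le L^{-3/2}$ satisfies
\[
  \Gamma(A)^2\le\frac{CK\lambda^{1/4}}{\nu}.
\]
Moreover, gradient descent with step size $\eta\le1/\beta$ keeps $F\le3$, and
one of its first $T:=\lceil6L^3/\eta\rceil$ iterates has gradient norm at most
$L^{-3/2}$.
\end{theorem}

Let $g_l$ denote block $l$ of $\nabla\cR(A)$. At a stationary point
$g_l=-\lambda A_l$, so the \emph{average} of $\|g_l\|^2$ over the blocks is at
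most $8\lambda$. However, $\Gamma(A)$ is essentially $\|g_L\|$, and it can be
compared with $g_l$ directly only when the blocks above $l$ barely move the
state. The average alone does not exclude a thin group of top blocks with large
weights and large gradients. The lemmas below exclude it. They assume
$L\ge(K/(\nu\lambda))^{C_0}$, and are proved in Appendix~\ref{app:erm}.

\subsection{Properties of the noisy network}

The derivative of $h_L$ with respect to an early state can be exponential in
$KB$. After averaging over $\xi$, the risk is nevertheless smooth with a
polynomial constant.

\begin{lemma}\label{lem:smooth}
We have
$g_l=\frac{\sqrt L}{\nu}\E[\ell(yh_L)\,\xi_l\,\phi(x,h_{l-1})]$. If $\|A\|\le B$,
then for every $\Delta$,
\[
  F(A+\Delta)\le F(A)+\ip{\nabla F(A)}{\Delta}+\frac\beta2\|\Delta\|^2.
\]
\end{lemma}

Neighboring blocks receive almost the same gradient.

\begin{lemma}\label{lem:adjacent}
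If $\|A\|\le B$, then $\sum_{l<L}\|g_{l+1}-g_l\|^2\le P\tau$.
\end{lemma}

Finally, some inner block can be repeated at a small cost. Let
$\cR^-(A):=\E\,\ell(yh_{L-1})$ be the risk with the last block deleted.

\begin{lemma}\label{lem:repeat}
If $F(A)\le4$, then there is $j\le L-2$ such that the depth-$L$ network
\[
  A':=(A_1,\ldots,A_j,A_j,A_{j+1},\ldots,A_{L-1})
\]
satisfies $|\cR(A')-\cR^-(A)|\le C\tau KB^{3/2}/\nu$.
\end{lemma}

\subsection{Analysis of stationary points}

Theorem~\ref{thm:erm} comes from estimating $F(A')-F(A)$ in two ways.
\begin{enumerate}
\item Near a stationary point, $A_l\approx-g_l/\lambda$. By
Lemma~\ref{lem:adjacent}, shifting the blocks by one position is a very small
move: $\|A'-A\|^2\le P\tau^2$. Lemma~\ref{lem:smooth} then gives
$F(A')-F(A)\le P\tau^2$.

\item Deleting the last block raises the risk by about $\tau\|g_L\|^2/\lambda$,
and saves only half of that in weight decay. Repeating block $j$ recovers at
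most $C\tau KB^{3/2}/\nu$.

\item Together these give $\|g_L\|^2\le C\lambda KB^{3/2}/\nu$. This tends to
zero with $\lambda$, because $B^2=8/\lambda$ and the exponent $3/2$ is less
than $2$.
\end{enumerate}

\section{Generalization}\label{sec:gen}

We impose the margin assumption of \citet{jt20} on the clean labels only. From
now on, $\err$ refers to the data distribution $\cD$.

\begin{assumption}\label{ass:margin}
There are $\gamma>0$ and $\bar v:\R^d\to\R^d$ with $\|\bar v(w)\|\le1$ for all
$w$, such that
\[
  \bar f(x):=\E_{w\sim\cN(0,I_d)}
  \bigl[\ip{\bar v(w)}{x}\one[\ip{w}{x}>0]\bigr]
\]
satisfies $|\bar f(x)|\ge\gamma$ almost surely under $\cD$.
\end{assumption}

The noise rate at $x$ is $\rho(x):=\bbP(y\ne\sgn\bar f(x)\mid x)$. Fix any
nonincreasing function $\bar\rho:[0,\infty)\to[0,1/2]$, and define
\[
  \rho^*(x):=\bar\rho\Bigl(|\bar f(x)|-\frac\gamma2\Bigr)
  +\frac5\gamma\Bigl(\rho(x)-\bar\rho(|\bar f(x)|)\Bigr)_+,
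  \qquad \rho^*:=\E\rho^*(x).
\]
The function $\bar\rho$ is a proposed upper bound on the noise, and the second
term charges for violations of it. It appears only in the analysis. Given
$\epsilon,\delta\in(0,1)$, we take
\begin{equation}\label{eq:params}
  K\ge\Bigl(\frac{C_0}{\gamma\epsilon}\Bigr)^7,\qquad
  m\ge\frac{C_0\ln^2(K)\ln(K/\delta)}{\gamma^8},\qquad
  \lambda:=\frac{\nu^4}{K^9},\qquad
  L\ge\Bigl(\frac{K}{\nu\lambda}\Bigr)^{C_0}.
\end{equation}
With these choices, the bound in Theorem~\ref{thm:erm} is at most $1/K$.

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{ass:margin} and \eqref{eq:params} hold. Run gradient
descent with step size $\eta\le1/\beta$ on
$n\ge mL(K/(\nu\lambda))^{C_0}\ln(2/\delta)$ independent examples. Let
$\widehat A$ have the smallest gradient norm among the first
$\lceil6L^3/\eta\rceil$ iterates. With probability at least $1-2\delta$ over the
features and the examples,
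\[
  \err(\widehat A)\le\rho^*+23\epsilon.
\]
\end{theorem}

Taking $\bar\rho$ constant and rescaling $\epsilon$ gives the Massart guarantee.

\begin{corollary}\label{cor:massart}
Suppose Assumption~\ref{ass:margin} holds and $\rho(x)\le\rho_0\le1/2$ almost
surely. With width $O(\gamma^{-8}\ln^3(2/(\gamma\epsilon\delta)))$, and with
depth, sample size and number of steps
$\poly(1/\gamma,1/\epsilon,1/\nu,\ln(1/\delta))$, gradient descent achieves test
error $\rho_0+\epsilon$ with probability $1-\delta$. No parameter depends on
$\rho_0$.
\end{corollary}

For random flips at rate $\rho_0$, this is the Bayes error up to $\epsilon$. The
same is true if $\rho(x)=\bar\rho(|\bar f(x)|)$ for an unknown nonincreasing
Lipschitz $\bar\rho$, after lowering $\gamma$ to at most
$\epsilon/\mathrm{Lip}(\bar\rho)$; in that case the width is polynomial in
$1/\epsilon$. If an adversary flips a further fraction $\zeta$ of the labels in
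$\cD$, the bound grows by at most $5\zeta/\gamma$.

The proof exhibits a single block that is correlated with the residual whenever
the error exceeds $\rho^*$.

\begin{lemma}\label{lem:cert}
Under Assumption~\ref{ass:margin} and \eqref{eq:params}, the following holds
with probability $1-\delta$ over the features. There are $\bar A\in\R^m$ with
$\|\bar A\|\le\epsilon\sqrt K$ and a set $\cX$ of inputs with mass at least
$1-K^{-1/2}$, such that for all $x\in\cX$ and $0<|h|\le\sqrt K$,
\[
  \bbP(yh\le0\mid x)\le\rho^*(x)+4\epsilon
  -\E[y\ell'(yh)\mid x]\,\ip{\bar A}{\phi(x,h)}.
\]
\end{lemma}

This block computes approximately $c(h)\bar f(x)-\sgn(h)$, where $c$ decreases
with $|h|$. Where the network is less confident than the noise bound allows,
$c(h)$ is large and the block pushes toward the clean label. Elsewhere it lowers
the confidence, which helps if there are too many mistakes. The block has to
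read $h$ to tell these cases apart. It needs accuracy only of order $\gamma$ in
its value, and log-uniform frequencies resolve $h$ to accuracy $\epsilon$ at a
logarithmic cost. This is why the width is polylogarithmic in $1/\epsilon$.

\begin{lemma}\label{lem:err}
On the event of Lemma~\ref{lem:cert}, every $A$ that satisfies $\cR(A)\le4$ and
$\Gamma(A)\le2/\sqrt K$ under $\cD$ has $\err(A)\le\rho^*+23\epsilon$.
\end{lemma}

Theorem~\ref{thm:erm} supplies both hypotheses on the training set, and a
covering argument transfers them to $\cD$. Appendix~\ref{app:gen} has the
details.

\section{Stochastic gradient descent}\label{sec:sgd}

Now let $F$ be the population objective. Starting from zero, SGD sets
$A^{(t+1)}:=A^{(t)}-\eta\,\widehat g(A^{(t)})$, where $\widehat g(A)$ is an
unbiased estimate of $\nabla F(A)$ computed from a fresh example and a fresh
forward pass. Two such estimates are backpropagation and the score function
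estimator of \citet{w92}:
\[
  \widehat g^{\,\mathrm{bp}}_l:=
  \frac{\partial\ell(yh_L)}{\partial h_l}\phi(x,h_{l-1})+\lambda A_l,
  \qquad
  \widehat g^{\,\mathrm{sc}}_l:=
  \frac{\sqrt L}{\nu}\ell(yh_L)\,\xi_l\,\phi(x,h_{l-1})+\lambda A_l.
\]

\begin{theorem}\label{thm:sgd}
Suppose Assumption~\ref{ass:margin} and \eqref{eq:params} hold. Given
$S\ge\sqrt\beta$, let $\eta\le\epsilon\delta/(25L^3S^4)$ and
$T:=\lceil4L^3/(\eta\epsilon)\rceil$. For any unbiased $\widehat g$, with
probability at least $1-2\delta$, either
\[
  \frac1T\sum_{t<T}\err(A^{(t)})\le\rho^*+24\epsilon,
\]
or SGD visits a point $A$ with $F(A)\le4$ and $\E\|\widehat g(A)\|^2>S^2$. For
$\widehat g^{\,\mathrm{sc}}$ and $S^2=C_0L/(\lambda\nu^2)$, no such point exists.
\end{theorem}

SGD with the score function estimator therefore learns under Massart noise in
time $\poly(d,1/\gamma,1/\epsilon,1/\nu,1/\delta)$. For backpropagation, the
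number of steps is polynomial in the second moment of the gradients along the
run. Our only a priori bound on that moment is exponential in $KB$.

The proof, in Appendix~\ref{app:sgd}, applies Lemma~\ref{lem:smooth} up to a
stopping time. This shows that most iterates satisfy the hypotheses of
Theorem~\ref{thm:erm}.

\section{On the role of depth}\label{sec:depth}

We now show that shallow models cannot match Corollary~\ref{cor:massart} by
minimizing the logistic risk. Call $f$ \emph{shallow with norm $N$} if one of
the following holds.
\begin{itemize}
\item It is a two-layer network $f(x)=a_0+\sum_sa_s\sigma(\ip{w_s}{x}+b_s)$ of
any width, with $\sum_s|a_s|(\|w_s\|+|b_s|)\le N$.
\item It has norm at most $N$ in the reproducing kernel Hilbert space of a
kernel $\sum_{j\ge0}c_j\ip{x}{x'}^j$, where $c_j\ge0$ and $\sum_jc_j\le1$.
\end{itemize}
The first class places no restriction on how far the weights move during
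training. The second contains the normalized limiting NTKs of fully connected
networks of every depth.

\begin{theorem}\label{thm:lb}
For every large enough even $d$ and every $\rho_0\in[2/d,1/4]$, there is a
distribution satisfying Assumption~\ref{ass:margin} with
$\gamma=\Omega(d^{-7.5})$ and $\rho(x)\equiv\rho_0$, with the following
property. Let $f$ be shallow with norm $e^{d/64}$, and suppose its logistic risk
exceeds that of the best constant predictor by at most $10^{-3}$. Then
\[
  \bbP(yf(x)\le0)\ge\rho_0+\frac{1-2\rho_0}{4}\ge\frac14.
\]
\end{theorem}

In particular, this applies to every $10^{-3}$-approximate minimizer of the risk
over a class of such functions that contains the constants. With clean labels,
the same inputs are learned by a two-layer network in polynomial time
\citep{jt20}. With noisy labels, they are learned by the network
\eqref{eq:net} in polynomial time.

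In the construction, $x$ consists of two unit vectors, and the clean label is
the sign of their inner product $t$. Most of the mass has $t=\pm t_0$ for a
small $t_0$, in proportion $2:1$. The rest is spread over $t_0\le|t|\le1/2$. A
shallow function whose averages at $t_0$ and $-t_0$ differ noticeably must be
very large somewhere on the rest. Large values cost nothing when the labels are
clean, but flipped labels make them expensive. The proof is in
Appendix~\ref{app:depth}.

\section{Open problems}\label{sec:open}

The injected noise is essential to our analysis. We do not know whether the
deterministic network has the same guarantee, or whether sampled backpropagation
has a polynomial second moment along its own trajectory. Our hidden layer is
fixed and shared between the blocks, and it would be useful to handle separate,
trained hidden layers. The exponents in our bounds are large, and
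Theorem~\ref{thm:lb} leaves open whether three layers are enough outside the
kernel regime. Finally, we ask whether the logistic loss can match the
$\widetilde O(1/(\gamma^2\epsilon^2))$ sample complexity of specialized
algorithms.

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu and Li(2019)]{al19}
Z.~Allen-Zhu and Y.~Li. What can ResNet learn efficiently, going beyond kernels?
\emph{NeurIPS}, 2019.

\bibitem[Barboni et~al.(2022)]{bpv22}
R.~Barboni, G.~Peyr\'e, and F.-X. Vialard. On global convergence of ResNets:
From finite to infinite width using linear parameterization. \emph{NeurIPS},
2022.

\bibitem[Barzilai(2026)]{b26}
D.~Barzilai. A distribution-free separation between learned and fixed features.
arXiv:2610.25335, 2026.

\bibitem[B{\l}asiok et~al.(2023)]{bghn23}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper
loss yield calibration? \emph{NeurIPS}, 2023.

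\bibitem[Chandrasekaran et~al.(2024)]{ckst24}
G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy
halfspaces with a margin: Massart is no harder than random. \emph{NeurIPS},
2024.

\bibitem[Chen et~al.(2020)]{ckmy20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under
misspecification: Halfspaces, generalized linear models, and evolvability.
\emph{NeurIPS}, 2020.

\bibitem[Chen et~al.(2021)]{cczg21}
Z.~Chen, Y.~Cao, D.~Zou, and Q.~Gu. How much over-parameterization is sufficient
to learn deep ReLU networks? \emph{ICLR}, 2021.

\bibitem[Chen et~al.(2026)]{clw26}
Z.~Chen, Y.~Liang, and X.~Wang. Distribution-free learning by ordinary SGD can
require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.

\bibitem[Daniely(2017)]{d17}
A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.

\bibitem[Daniely(2026)]{d26}
A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455,
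2026.

\bibitem[Daniely et~al.(2014)]{dls14}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. The complexity of learning
halfspaces using generalized linear methods. \emph{COLT}, 2014.

\bibitem[Diakonikolas et~al.(2019)]{dgt19}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC
learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.

\bibitem[Diakonikolas and Zarifis(2024)]{dz24}
I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin
halfspaces with Massart noise. \emph{NeurIPS}, 2024.

\bibitem[Frei et~al.(2021)]{fcg21}
S.~Frei, Y.~Cao, and Q.~Gu. Provable generalization of SGD-trained neural
networks of any width in the presence of adversarial label noise. \emph{ICML},
2021.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr18}
\'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration:
Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

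\bibitem[Huang et~al.(2018)]{hals18}
F.~Huang, J.~Ash, J.~Langford, and R.~Schapire. Learning deep ResNet blocks
sequentially using boosting theory. \emph{ICML}, 2018.

\bibitem[Jacot and Kaiser(2024)]{jk24}
A.~Jacot and A.~Kaiser. Hamiltonian mechanics of feature learning: Bottleneck
structure in leaky ResNets. arXiv preprint, 2024.

\bibitem[Ji and Telgarsky(2020)]{jt20}
Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to
achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR},
2020.

\bibitem[Ji et~al.(2021)]{jlt21}
Z.~Ji, J.~D. Li, and M.~Telgarsky. Early-stopped neural networks are consistent.
\emph{NeurIPS}, 2021.

\bibitem[Kalai and Servedio(2005)]{ks05}
A.~T. Kalai and R.~Servedio. Boosting in the presence of noise.
\emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Li et~al.(2020)]{lso20}
M.~Li, M.~Soltanolkotabi, and S.~Oymak. Gradient descent with early stopping is
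provably robust to label noise for overparameterized neural networks.
\emph{AISTATS}, 2020.

\bibitem[Long and Servedio(2010)]{ls10}
P.~Long and R.~Servedio. Random classification noise defeats all convex
potential boosters. \emph{Machine Learning}, 2010.

\bibitem[M\"uller(1966)]{m66}
C.~M\"uller. \emph{Spherical Harmonics}. Springer, 1966.

\bibitem[Munteanu et~al.(2022)]{mosw22}
A.~Munteanu, S.~Omlor, Z.~Song, and D.~Woodruff. Bounding the width of neural
networks via coupled initialization: A worst case analysis. \emph{ICML}, 2022.

\bibitem[Nasser and Tiegel(2022)]{nt22}
R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with
Massart noise. \emph{COLT}, 2022.

\bibitem[Nitanda et~al.(2019)]{ncs19}
A.~Nitanda, G.~Chinot, and T.~Suzuki. Gradient descent can learn less
over-parameterized two-layer neural networks on classification problems.
arXiv:1905.09870, 2019.

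\bibitem[Owhadi(2023)]{o23}
H.~Owhadi. Do ideas have shape? Idea registration as the continuous limit of
artificial neural networks. \emph{Physica D}, 2023.

\bibitem[Telgarsky(2022)]{t23}
M.~Telgarsky. Feature selection with gradient descent on two-layer networks in
low-rotation regimes. arXiv:2208.02789, 2022.

\bibitem[Williams(1992)]{w92}
R.~J. Williams. Simple statistical gradient-following algorithms for
connectionist reinforcement learning. \emph{Machine Learning}, 1992.

\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:erm}}\label{app:erm}

Write $v_l(x,h):=\ip{A_l}{\phi(x,h)}$ and $a_l:=\|A_l\|$, so that
$|v_l|\le a_l$ and $|\partial_hv_l|\le Ka_l$. Let $\cF_l$ be generated by
$(x,y,\xi_0,\ldots,\xi_l)$. If $\|A\|\le B$, then $\tau\sum_la_l\le B$ and
$\tau a_l\le B\sqrt\tau$. Our assumption on $L$ then gives $\tau Ka_l\le1$, and
\begin{equation}\label{eq:incr}
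  \Lt{h_l-h_{l-1}}\le(B+1)\sqrt\tau\le1.
\end{equation}

Let $L'\in\{L-1,L\}$ and $Y:=\ell(yh_{L'})$. Then $0\le Y\le1+\|A\|+|Z|$, where
$Z$ is the sum of the noise terms and $\E Z^2\le2$. In particular,
$\E Y^2\le(1+\|A\|)\E Y+\sqrt2\Lt Y$. Since $\sqrt2\Lt Y\le\E Y^2/2+1$, we get
\begin{equation}\label{eq:moment}
  \Lt Y\le3+\|A\|,\qquad \E Y^2\le2(1+\|A\|)\E Y+2.
\end{equation}

We also use the following change of measure. Suppose $h_0$ is shifted by $b$ and
each $v_l$ is replaced by $v_l+e_l$, where $e_l$ is bounded. Taking ratios of
Gaussian transition densities shows that the new law of
$(x,y,h_0,\ldots,h_L)$ has density $\exp(M-Q/2)$ with respect to the old one,
where
\[
  M:=\frac1\nu\Bigl(b\xi_0+\sqrt\tau\sum_le_l(x,h_{l-1})\xi_l\Bigr),\qquad
  Q:=\frac1{\nu^2}\Bigl(b^2+\tau\sum_le_l(x,h_{l-1})^2\Bigr).
\]
Suppose $Q\le\bar Q$ for a constant $\bar Q$. Since $\E\exp(tM-t^2Q/2)=1$ for
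every $t$, we have $\E e^{tM}\le e^{t^2\bar Q/2}$, and
\begin{equation}\label{eq:girsanov}
  \E M^2\le\bar Q,\qquad \E M^4\le16\bar Q^2,\qquad
  \E\bigl(e^{M-Q/2}\bigr)^2\le e^{\bar Q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Take $L'=L$, $b=0$ and $e_l=\ip{\Delta_l}{\phi}$, so that
$\bar Q=\|\Delta\|^2/\nu^2$. Then $\cR(A+t\Delta)=\E[Ye^{tM-t^2Q/2}]$. The first
derivative at $t=0$ is $\E[YM]$, which gives the formula for $g_l$. The second
derivative is $\E[Y(M^2-Q)]\le4(3+\|A\|)\bar Q$, by \eqref{eq:moment} and
\eqref{eq:girsanov}. This holds at every base point $A$.

Now let $\|A\|\le B$. If $\|\Delta\|\le1$, Taylor's theorem bounds
$\cR(A+\Delta)-\cR(A)-\ip{\nabla\cR(A)}{\Delta}$ by $2(4+B)\bar Q$. If
$\|\Delta\|>1$, the same quantity is at most
\[
  \cR(A+\Delta)+|\E[YM]|\le3+B+\|\Delta\|+\frac{(3+B)\|\Delta\|}{\nu}
  \le2(4+B)\bar Q.
\]
Weight decay adds $\lambda\|\Delta\|^2/2$. Since $B\ge\sqrt8$, the total is at
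most $\beta\|\Delta\|^2/2$.
\end{proof}

For fixed $(x,y)$, let $V_l(h)$ be the expected value of $Y$ when the network is
continued from $h_l=h$:
\[
  V_{L'}(h):=\ell(yh),\qquad
  V_{l-1}(h):=\E_\xi V_l\bigl(h+\tau v_l(x,h)+\nu\sqrt\tau\xi\bigr).
\]
These functions are smooth and have bounded derivatives. Put $u_l:=V_l'(h_l)$
and $q_l:=\E[u_l\mid\cF_{l-1}]$. The chain rule and Gaussian integration by
parts give
\begin{equation}\label{eq:costate}
  u_{l-1}=\bigl(1+\tau\,\partial_hv_l(x,h_{l-1})\bigr)q_l,\qquad
  \E[Y\xi_l\mid\cF_{l-1}]=\nu\sqrt\tau\,q_l.
\end{equation}
For $L'=L$, it follows that
$g_l=\E[q_l\phi(x,h_{l-1})]=\E[u_l\phi(x,h_{l-1})]$.

\begin{lemma}\label{lem:costate}
If $\|A\|\le B$, then with $l$ ranging over $1,\ldots,L'$,
\[
  \tau\sum_l\Lt{q_l}^2\le\frac{\E Y^2}{\nu^2},\qquad
  \max_l\Lt{u_l}\le P,\qquad \sum_l\Lt{u_l-q_l}^2\le P.
\]
\end{lemma}

\begin{proof}
Let $X:=\sum_lq_l\xi_l$. Then $\E X^2=\sum_l\Lt{q_l}^2$, and
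$\E[YX]=\nu\sqrt\tau\,\E X^2$ by \eqref{eq:costate}. The first claim follows
from the Cauchy--Schwarz inequality.

Next, $\Lt{u_{l-1}}\le(1+\tau Ka_l)\Lt{q_l}$ and $\Lt{q_l}\le\Lt{u_l}$. Let
$s:=\lceil L/(KB)^2\rceil\le2L/(KB)^2$. Over any $s$ consecutive indices, the
sum of $\tau Ka_l$ is at most $KB\sqrt{\tau s}\le\sqrt2$. Hence
\[
  \Lt{u_l}^2\le e^3\Lt{q_i}^2\qquad\text{for }l<i\le\min\{l+s,L'\}.
\]
If $l+s\le L'$, average over $i$ and use the first claim to get
$\Lt{u_l}^2\le e^3(KB)^2\E Y^2/\nu^2\le P$. Otherwise $\Lt{u_l}^2\le e^3$,
because $|u_{L'}|\le1$ and $|q_{L'}|\le1$.

Finally, since $\tau Ka_l\le1$,
\[
  \Lt{u_l-q_l}^2=\Lt{u_l}^2-\Lt{q_l}^2
  \le\Lt{u_l}^2-\Lt{u_{l-1}}^2+3\tau Ka_l\Lt{q_l}^2.
\]
Summing over $l$ proves the third claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adjacent}]
Take $L'=L$ and write $\phi^l:=\phi(x,h_l)$. Then
\[
  g_{l+1}-g_l=\E\bigl[(q_{l+1}-u_l)\phi^l\bigr]
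  +\E\bigl[(u_l-q_l)(\phi^l-\phi^{l-1})\bigr]
  +\E\bigl[q_l\,\E[\phi^l-\phi^{l-1}\mid\cF_{l-1}]\bigr].
\]
By \eqref{eq:costate}, the first term has norm at most
$\tau Ka_{l+1}\Lt{q_{l+1}}$. By \eqref{eq:incr}, the second has norm at most
$K(B+1)\sqrt\tau\Lt{u_l-q_l}$. Since $\xi_l$ has mean zero, Taylor's theorem
bounds the norm of the third by $\tau(Ka_l+K^2)\Lt{q_l}$. Therefore
\[
  \|g_{l+1}-g_l\|^2\le P\tau^2(1+a_l^2+a_{l+1}^2)+P\tau\Lt{u_l-q_l}^2.
\]
Sum over $l$, using $\tau\sum_la_l^2\le B^2$ and Lemma~\ref{lem:costate}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
Take $L'=L-1$. By \eqref{eq:incr}, $\E Y\le\cR(A)+1\le5$, so \eqref{eq:moment}
gives $\E Y^2\le CB$. At most $L/4$ indices have $a_j>2B$. By
Lemma~\ref{lem:costate}, at most $L/4$ have $\Lt{q_{j+1}}>2\Lt Y/\nu$. Choose
$1\le j\le L-2$ outside both sets. Then
\begin{equation}\label{eq:goodj}
  a_j\le2B,\qquad \Lt{u_j}\le2\Lt{q_{j+1}}\le C\sqrt B/\nu.
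\end{equation}
With a fresh standard Gaussian $\xi$,
\[
  \cR^-(A)=\E V_j(h_j),\qquad
  \cR(A')=\E V_j\bigl(h_j+\tau v_j(x,h_j)+\nu\sqrt\tau\xi\bigr).
\]

For fixed $b\in\R$, the process $(h_l+b)_{l\le j}$ starts from $h_0+b$ and has
drifts $v_l(x,\cdot-b)$. These differ from $v_l$ by at most $Ka_l|b|$. By
\eqref{eq:girsanov}, its law has a density $D_b$ with respect to that of
$(h_l)_{l\le j}$, jointly with $(x,y)$, and
\[
  \E D_b^2\le e^{Ib^2},\qquad I:=(1+K^2B^2)/\nu^2.
\]
Our assumption on $L$ gives $I\nu^2\tau\le1/4$ and $\sqrt\tau a_j\le\nu$.

First we add the noise. Let $\Psi(b):=\E V_j(h_j+b)$. Then
$\Psi'(b)=\E[u_jD_b]$, so
\[
  |\Psi'(b)-\Psi'(0)|\le\Lt{u_j}\sqrt{e^{Ib^2}-1}
  \le\Lt{u_j}\sqrt I\,|b|\,e^{Ib^2/2}.
\]
Since $\xi$ has mean zero,
\[
  \bigl|\E\Psi(\nu\sqrt\tau\xi)-\Psi(0)\bigr|
  \le\Lt{u_j}\sqrt I\,\nu^2\tau\,\E\bigl[\xi^2e^{\xi^2/8}\bigr]
  \le C\tau KB\Lt{u_j}.
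\]

Next we add the drift. This changes the expectation by at most
\[
  \tau a_j\sup_{0\le t\le1}
  \E\bigl|V_j'\bigl(h_j+t\tau v_j(x,h_j)+\nu\sqrt\tau\xi\bigr)\bigr|.
\]
Given $\cF_j$, the drift shifts $\xi$ by at most $\sqrt\tau a_j/\nu\le1$. Such a
shift multiplies the density of $\xi$ by at most $e^{|\xi|}$. The supremum is
therefore at most
\[
  \E\bigl[e^{|\xi|}\,|V_j'(h_j+\nu\sqrt\tau\xi)|\bigr]
  =\E\bigl[e^{|\xi|}\,|u_j|\,D_{\nu\sqrt\tau\xi}\bigr]
  \le\Lt{u_j}\,\E e^{|\xi|+\xi^2/8}\le C\Lt{u_j}.
\]
Adding the two contributions and using \eqref{eq:goodj} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
The condition $\|\nabla F(A)\|\le\tau^{3/2}$ gives $\|g_l+\lambda A_l\|\le\tau$
for every $l$. Let $A'$ be as in Lemma~\ref{lem:repeat}. By
Lemma~\ref{lem:adjacent},
\[
  \|A'-A\|^2\le\tau\sum_{l<L}\|A_{l+1}-A_l\|^2
  \le\frac{2\tau}{\lambda^2}\sum_{l<L}\bigl(\|g_{l+1}-g_l\|^2+4\tau^2\bigr)
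  \le P\tau^2.
\]
Lemma~\ref{lem:smooth} then gives $F(A')-F(A)\le P\tau^2$.

For a lower bound, take $L'=L$, so that $u_L=y\ell'(yh_L)$. By convexity of
$\ell$, Gaussian integration by parts and $\ell''\le1$,
\[
  \cR(A)-\cR^-(A)\le\E[u_L(h_L-h_{L-1})]
  =\tau\ip{g_L}{A_L}+\nu^2\tau\,\E\ell''(yh_L)\le\tau\ip{g_L}{A_L}+\tau.
\]
Also $\|A'\|^2\ge\|A\|^2-\tau a_L^2$. With Lemma~\ref{lem:repeat}, this gives
\begin{align*}
  \frac{F(A')-F(A)}{\tau}
  &\ge-\ip{g_L}{A_L}-\frac\lambda2a_L^2-1-\frac{CKB^{3/2}}{\nu}\\
  &=\frac{\|g_L\|^2-\|g_L+\lambda A_L\|^2}{2\lambda}-1-\frac{CKB^{3/2}}{\nu}.
\end{align*}
Comparing the two bounds, $\|g_L\|^2\le CK\lambda^{1/4}/\nu+P\tau$. Since
$g_L=\E[u_L\phi(x,h_{L-1})]$ and $|u_L|\le1$, \eqref{eq:incr} gives
$\Gamma(A)\le\|g_L\|+P\sqrt\tau$. For $C_0$ large enough, the terms involving
$\tau$ are absorbed, which proves the first claim.

For $\eta\le1/\beta$, Lemma~\ref{lem:smooth} and induction give
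$F(A^{(t+1)})\le F(A^{(t)})-\eta\|\nabla F(A^{(t)})\|^2/2$. Thus $F\le3$
throughout, and
$\min_{t<T}\|\nabla F(A^{(t)})\|^2\le6/(\eta T)\le L^{-3}$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:gen}}\label{app:gen}

Note that $\gamma\le|\bar f|\le1/2$. Let $H:=\sqrt K$ and $r:=\gamma\epsilon$,
so that $1/H\le r\le1$. We first represent $\bar f$, and functions of $h$, as
expectations over the random features.

\begin{lemma}\label{lem:repx}
Let $w\sim\cN(0,I_d)$. On an extended probability space there is a random
variable $\alpha$, with sub-Gaussian norm at most $C/\gamma^2$, such that
$|\E[\alpha\,\sigma(\ip wx)]-\bar f(x)|\le\gamma^2/120$ for every unit vector
$x$.
\end{lemma}

\begin{proof}
Let $\vartheta:=\gamma^2/40$, and write $w=w'\cos\vartheta+w''\sin\vartheta$ for
independent standard Gaussian vectors $w',w''$. Set
$\alpha:=\ip{\bar v(w')}{w''}/\sin\vartheta$. Given $w'$, it is a centered
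Gaussian with standard deviation at most $1/\sin\vartheta$. Integration by parts
in $w''$ gives
\[
  \E[\alpha\,\sigma(\ip wx)]=\E\bigl[\ip{\bar v(w')}{x}\one[\ip wx>0]\bigr].
\]
Replacing $w$ by $w'$ in the indicator gives $\bar f(x)$, and changes the
indicator with probability $\vartheta/\pi$.
\end{proof}

\begin{lemma}\label{lem:reph}
Let $q:\R\to\R$ vanish outside $[-2H,2H]$ and have total variation $\TV(q)$.
There is a function $z_q(\omega,\theta)$ with $|z_q|\le2\TV(q)\ln K$ such that,
for every $h$, the number $\E[z_q(\omega,\theta)\cos(\omega h+\theta)]$ is
within $4\|q\|_\infty/H$ of a weighted average of $q$ over $[h-r,h+r]$.
\end{lemma}

\begin{proof}
Let $\widehat q(\omega):=\int q(s)e^{-i\omega s}\,ds$, so that
$|\widehat q(\omega)|\le\min\{4H\|q\|_\infty,\TV(q)/|\omega|\}$. Define
\[
  z_q(\omega,\theta):=\frac{4\omega\ln K}{\pi}\Bigl(1-\frac\omega K\Bigr)
  \mathrm{Re}\bigl(\widehat q(\omega)e^{-i\theta}\bigr).
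\]
Since $\omega$ has density $1/(2\omega\ln K)$ on $[1/K,K]$,
\[
  \E[z_q\cos(\omega h+\theta)]=\frac1\pi\int_{1/K}^K
  \Bigl(1-\frac\omega K\Bigr)
  \mathrm{Re}\bigl(\widehat q(\omega)e^{i\omega h}\bigr)\,d\omega.
\]
Extending the integral to $[0,K]$ changes it by at most
$4\|q\|_\infty/(\pi H)$. The result is the convolution of $q$ with the Fej\'er
kernel $(1-\cos Ks)/(\pi Ks^2)$. This is a probability density, whose mass
outside $[-r,r]$ is at most $4/(\pi Kr)\le4/(\pi H)$. Conditioning it on
$[-r,r]$ changes the convolution by at most $8\|q\|_\infty/(\pi H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $p(h):=\tanh(h/2)$, so that $-y\ell'(yh)=(y-p(h))/2$. Let
$b:=1-2\bar\rho$, which is nondecreasing with values in $[0,1]$. For $s\ge0$
and $h\in\R$, define
\[
  \kappa(s):=\frac\gamma4+\min\Bigl\{1,\
  \inf\{t\ge\gamma/2: b(t)\ge p(s)+\epsilon\}\Bigr\},\qquad
  c(h):=\frac1{\kappa(|h|)}+\frac4\gamma\one[|h|\le2r],
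\]
with $\inf\emptyset=\infty$. Then $c$ is even and nonincreasing in $|h|$, and
$4/5\le c\le6/\gamma$.

\emph{Step 1: constructing the block.}
Apply Lemma~\ref{lem:reph} to the restrictions of $c$ and $\sgn$ to $[-2H,2H]$,
whose total variations are at most $12/\gamma$ and $4$. Call the results $z_1$
and $z_2$. With $\alpha_s$ coupled to $w_s$ as in Lemma~\ref{lem:repx},
independently over $s$ and of the frequencies and phases, define
\[
  \bar A_s:=\frac{\alpha_sz_1(\omega_s,\theta_s)
  -\sqrt{2\pi}\,z_2(\omega_s,\theta_s)}{\sqrt m},\qquad
  G_0(x,h):=\sum_s\frac{\bar A_s}{\sqrt m}
  \sigma(\ip{w_s}{x})\cos(\omega_sh+\theta_s).
\]
The variables $\sqrt m\bar A_s$ are i.i.d.\ with sub-Gaussian norm at most
$N_0:=C\gamma^{-3}\ln K$. By Bernstein's inequality and \eqref{eq:params}, with
probability $1-\delta/2$ we have $\|\bar A\|\le CN_0\le\epsilon H$.

Fix $x$, and a grid in $[-H,H]$ with spacing $K^{-2}$. At each grid point,
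$G_0(x,h)$ is an average of $m$ i.i.d.\ variables with subexponential norm at
most $CN_0$. So, except with probability
$CK^3\exp(-m\gamma^2/(CN_0^2))\le\delta/(2H)$, we have both
$\|\sigma(Wx)\|\le\sqrt m$ and $|G_0-\E G_0|\le\gamma/20$ on the grid. Let $\cX$
be the set of $x$ with $|\bar f(x)|\ge\gamma$ for which these two properties
hold. By Markov's inequality, $\cX$ has mass at least $1-1/H$ with probability
$1-\delta/2$.

For $x\in\cX$, the function $G:=\ip{\bar A}{\phi}$ equals $G_0$. Both $G$ and
$\E G_0$ are $CN_0K$-Lipschitz in $h$, so $|G-\E G_0|\le\gamma/10$ on all of
$[-H,H]$. Since $\E\sigma(\ip wx)=1/\sqrt{2\pi}$, Lemmas~\ref{lem:repx}
and~\ref{lem:reph} give
\begin{equation}\label{eq:G}
  G(x,h)=\bar f(x)\,\tilde c-\tilde s+e,\qquad
  |e|\le\frac\gamma{10}+\frac{\gamma^2}{120}\cdot\frac7\gamma
  +\frac{C}{\gamma H}\le\frac\gamma5,
\end{equation}
where $\tilde c$ and $\tilde s$ are weighted averages of $c$ and $\sgn$ over
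$[h-r,h+r]$.

\emph{Step 2: the size of the block's output.}
Negating $h$, $y$, $\bar f$ and $G$ preserves both \eqref{eq:G} and the claim,
so assume $h>0$. Abbreviate
\[
  p:=p(h),\qquad b_+:=b(|\bar f|),\qquad
  b_-:=b(|\bar f|-\gamma/2)-2\epsilon,\qquad U:=G+1.
\]
Then $|U|\le5/\gamma$. We claim that
\begin{enumerate}
\item[(i)] $U$ has the sign of $\bar f$;
\item[(ii)] if $p<b_-$, then $|U|>1$;
\item[(iii)] if $p>b_+$ and $h>3r$, then $|U|\le1$.
\end{enumerate}
If $h\le r$, then $\tilde c\ge4/\gamma$, so
$U\sgn\bar f\ge4-2-\gamma/5>1$, and all three hold. Otherwise $\tilde s=1$ and
$U=\bar f\tilde c+e$. Then (i) follows from $|\bar f|\tilde c\ge4\gamma/5$.

In case (ii), $p(h+r)+\epsilon<b(|\bar f|-\gamma/2)$, so
$\kappa(h+r)\le|\bar f|-\gamma/4$. Since $\tilde c\ge1/\kappa(h+r)$, we get
$|\bar f|\tilde c\ge1+\gamma/4$.

In case (iii), $p(h-r)+\epsilon>b(|\bar f|)$, so
$\kappa(h-r)\ge|\bar f|+\gamma/4$. Since $\tilde c\le1/\kappa(h-r)$, we get
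$|\bar f|\tilde c\le1-\gamma/4$. In both cases the claim follows from
$|e|\le\gamma/5$.

\emph{Step 3: the inequality.}
Let $\bar y:=\E[y\mid x]=(1-2\rho(x))\sgn\bar f$, and
\[
  J:=\bar y+(\bar y-p)G=p+(\bar y-p)U.
\]
Suppose first that $\bar y\sgn\bar f\ge b_+$. We show that
$J\ge b(|\bar f|-\gamma/2)-8\epsilon$.
\begin{itemize}
\item If $\bar f<0$, then (i) gives $J\ge p+b_+|U|$. This is at least $b_-$
by (ii).
\item If $\bar f>0$ and $U\le1$, then $J$ is a convex combination of $p$ and
$\bar y$. Both are at least $b_-$, by (ii).
\item If $\bar f>0$ and $U>1$, then $G>0$. If $p\le b_+$, this gives
$J\ge b_+$. Otherwise (iii) gives $h\le3r$, so
$J\ge b_+-pG\ge b_+-(3r/2)(5/\gamma)\ge b_+-8\epsilon$.
\end{itemize}
In general, $\bar y$ is within $2(\rho(x)-\bar\rho(|\bar f|))_+$ of a value that
satisfies the supposition, and $J$ is affine in $\bar y$ with slope $U$. Hence
$J\ge1-2\rho^*(x)-8\epsilon$. This proves the lemma, because
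\[
  \bbP(yh\le0\mid x)+\E[y\ell'(yh)\mid x]\,G
  =\frac{1-\bar y}{2}-\frac{\bar y-p}{2}G=\frac{1-J}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
Let $\Xi:=\one[yh_L\le0]+y\ell'(yh_L)\ip{\bar A}{\phi(x,h_L)}$. Then
\[
  \err(A)\le\E\Xi+\|\bar A\|\,\Gamma(A)\le\E\Xi+2\epsilon.
\]
Given $x$, the output $h_L$ is independent of $y$ and almost surely nonzero. By
Lemma~\ref{lem:cert}, the event $\{x\in\cX,\ |h_L|\le H\}$ therefore contributes
at most $\rho^*+4\epsilon$ to $\E\Xi$. The event $\{x\notin\cX\}$ contributes at
most $(1+\epsilon H)/H\le2\epsilon$.

On the remaining event, use $\Xi\le(2+\epsilon H)|\ell'(yh_L)|$. If $yh_L>H$,
then $|\ell'(yh_L)|\le e^{-H}\le1/H$. Also $\bbP(yh_L<-H)\le\cR(A)/H\le4/H$. So
this event contributes at most $5(2+\epsilon H)/H\le15\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Condition on the features. For $\|A\|\le B$, define
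\[
  \chi_A(x,y):=\E_\xi\Bigl(y\ell'(yh_L)\phi(x,h_L),\
  \frac{\ell(yh_L)}{3+B}\Bigr)\in\R^{m+1}.
\]
By \eqref{eq:moment}, the vector inside the expectation has $L^2$ norm at most
$2$. Thus $\|\chi_A\|\le2$. The derivative of $\chi_A$ in a direction $\Delta$
is the expectation of that vector times $M$, as in the proof of
Lemma~\ref{lem:smooth}. So $\chi_A$ is $(2/\nu)$-Lipschitz in $A$.

Let $\epsilon_1:=1/((3+B)H)$. The ball $\|A\|\le B$ has a
$(\nu\epsilon_1/8)$-net of size at most $(24B/(\nu\epsilon_1))^{mL}$. For fixed
$A$, McDiarmid's inequality shows that with probability $1-\delta'$, the
empirical and population means of $\chi_A$ differ by at most
$2(1+\sqrt{2\ln(1/\delta')})/\sqrt n$. By a union bound and our choice of $n$,
with probability $1-\delta$ they differ by at most $\epsilon_1$ on the whole
ball.

By Theorem~\ref{thm:erm}, $\|\widehat A\|\le B$, and on the training set
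$\cR(\widehat A)\le3$ and $\Gamma(\widehat A)\le1/H$. Under $\cD$ we therefore
have $\cR(\widehat A)\le4$ and $\Gamma(\widehat A)\le2/H$, and
Lemma~\ref{lem:err} applies.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:sgd}}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Condition on features for which Lemma~\ref{lem:cert} holds. Write
$\nabla_t:=\nabla F(A^{(t)})$ and $\widehat g_t:=\widehat g(A^{(t)})$. Let $t_1$
be the first $t\le T$ at which $F(A^{(t)})>4$, or the conditional second moment
of $\widehat g_t$ exceeds $S^2$, or $t=T$. For $t\le t_1$,
Lemma~\ref{lem:smooth} gives
\[
  F(A^{(t)})+\eta\sum_{i<t}\|\nabla_i\|^2
  \le3+\eta\sum_{i<t}\ip{\nabla_i}{\nabla_i-\widehat g_i}
  +\frac{\beta\eta^2}{2}\sum_{i<t}\|\widehat g_i\|^2.
\]
Before $t_1$ we have $\|\nabla_i\|\le S$. The middle term on the right, stopped
at $t_1$, is thus a martingale with variance at most $\eta^2TS^4$. The last
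term at $t_1$ has expectation at most $\beta\eta^2TS^2/2$. By the inequalities
of Kolmogorov and Markov, both stay below $1/2$ except with probability
$5\eta^2TS^4\le\delta$.

On this event, $F(A^{(t)})\le4$ for all $t\le t_1$. If $t_1<T$, the second
alternative of the theorem holds. Otherwise
$\sum_{t<T}\|\nabla_t\|^2\le4/\eta$, so at most $4L^3/\eta\le\epsilon T$
iterates have $\|\nabla_t\|>L^{-3/2}$. Every other iterate has error at most
$\rho^*+23\epsilon$, by Theorem~\ref{thm:erm} applied to $\cD$ and
Lemma~\ref{lem:err}. This gives the first alternative.

Finally, $\widehat g^{\,\mathrm{sc}}$ is unbiased by Lemma~\ref{lem:smooth}. If
$\|A\|\le B$, then $Y=\ell(yh_L)\le1+B+|Z|$ with $Z$ Gaussian of variance at
most $2$. Hence
\[
  \E\|\widehat g^{\,\mathrm{sc}}\|^2
  \le\frac2{\nu^2}\sum_l\E[Y^2\xi_l^2]+2\lambda^2B^2
  \le\frac{CL}{\lambda\nu^2}.\qedhere
\]
\end{proof}

\section{Omitted proofs from Section~\ref{sec:depth}}\label{app:depth}

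Let $d=2k$. For $|t|\le1/2$, let $\mu_t$ be the law of $x=(u,u')/\sqrt2$, where
$(u,u')$ is a uniformly random pair of unit vectors in $\R^k$ with
$\ip u{u'}=t$. Write $\Phi_f(t):=\E_{\mu_t}f(x)$.

We use two classical facts \citep{m66}. Let $\Pi_j$ project onto the spherical
harmonics of degree $j$ in $L^2$ of the uniform probability measure. Let $C_j$
be the corresponding Gegenbauer polynomial, of degree $j$, with $C_j(1)=1$. Then
\begin{equation}\label{eq:funk}
  \E_{\mu_t}[f_1(u)f_2(u')]=\sum_{j\ge0}C_j(t)\ip{\Pi_jf_1}{\Pi_jf_2},\qquad
  C_j(t)=\E\bigl(t+i\sqrt{1-t^2}\,z\bigr)^j,
\end{equation}
where $z$ is a coordinate of a uniform unit vector in $\R^{k-1}$. Since
$\bbP(|z|>1/2)\le2e^{-(k-1)/8}$, for $j>k$ and $|t|\le1/2$ we have
\begin{equation}\label{eq:gegen}
  |C_j(t)|\le2^{-j/2}+2e^{-(k-1)/8}\le4e^{-k/8}.
\end{equation}

\begin{lemma}\label{lem:poly}
If $f$ is shallow with norm $N$, then there is a polynomial $q$ of degree at
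most $k$ such that $|\Phi_f-q|\le8Ne^{-k/16}$ on $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Consider one ReLU unit. Its preactivation has the form $f_1(u)+f_2(u')$, where
$|f_1|,|f_2|\le R:=\|w_s\|+|b_s|$. Thus
\[
  \sigma\bigl(f_1(u)+f_2(u')\bigr)
  =\int_{-R}^R\one[f_1(u)>a]\,\one[f_2(u')>-a]\,da.
\]
For two indicator functions, the inner products in \eqref{eq:funk} have absolute
values that sum to at most $1$. By \eqref{eq:gegen}, dropping the terms with
$j>k$ costs at most $8Re^{-k/8}$ for this unit. Summing over the units proves
the claim for networks.

In the kernel case, $f(x)=\sum_j\sqrt{c_j}\ip{T_j}{x^{\otimes j}}$ for tensors
with $\sum_j\|T_j\|^2\le N^2$. A monomial of degree at most $2k$ has degree at
most $k$ in $u$ or in $u'$. By \eqref{eq:funk}, the terms with $j\le2k$ then
contribute a polynomial of degree at most $k$. For $j>2k$ and independent
$x,x'\sim\mu_t$,
\[
  \|\E x^{\otimes j}\|^2=\E\ip{x}{x'}^j
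  \le2^{-j}+\bbP(|\ip{x}{x'}|>1/2)\le5e^{-k/8}.
\]
By the Cauchy--Schwarz inequality, these terms contribute at most
$\sqrt5Ne^{-k/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $t_0:=k^{-7}$. With probability $1-1/k$, draw $t$ from the \emph{main part},
which puts mass $2/3$ on $t_0$ and mass $1/3$ on $-t_0$. Otherwise draw $t$ from
the \emph{background}, which is uniform on $\{t_0\le|t|\le1/2\}$. Draw
$x\sim\mu_t$, and let $y$ be $\sgn t$, flipped with probability $\rho_0$.

\emph{The margin.}
Let $\Sigma$ swap the two halves of a vector, and put
$\bar v(w):=\Sigma w/\|w\|$. By rotational symmetry,
\[
  \bar f(x)=\ip{\Sigma x}{x}\,\E\frac{\sigma(\ip wx)}{\|w\|}
  =t\,\frac{\E\sigma(\ip wx)}{\E\|w\|}.
\]
So Assumption~\ref{ass:margin} holds with $\gamma=t_0/\sqrt{2\pi d}$, and
$\rho(x)\equiv\rho_0$.

\emph{The averages at $\pm t_0$ nearly agree.}
Let $f$ be as in the theorem. Its risk is at most $1$, and at least
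$\rho_0\E|f|\ge\E|f|/k$. Hence the background average of $|\Phi_f|$ is at most
$k^2$. Lemma~\ref{lem:poly} gives $q$ with $|\Phi_f-q|\le8e^{-k/32}$, so the
background average of $|q|$ is at most $2k^2$.

Let $\|q\|$ be the maximum of $|q|$ on $[-1/2,1/2]$. Markov's polynomial
inequality gives $|q'|\le2k^2\|q\|$ there. So $|q|\ge\|q\|/2$ on an interval of
length $1/(4k^2)$, which has background probability at least $1/(8k^2)$. It
follows that $\|q\|\le32k^4$, and
\begin{equation}\label{eq:close}
  |\Phi_f(t_0)-\Phi_f(-t_0)|\le128k^6t_0+16e^{-k/32}=O(1/k).
\end{equation}

\emph{The predictor is mostly positive.}
Let $\E_0$ and $\bbP_0$ refer to the main part, and let
$\pi_0:=\bbP_0(y=1)=(2-\rho_0)/3\in[7/12,2/3]$. The best constant on the main
part is $z_0:=\ln(\pi_0/(1-\pi_0))$. Call its risk there $R_0$. Since
$\ell(yz)=\ln(2\cosh(z/2))-yz/2$,
\[
  \ell(yz)=\ell(yz_0)+\frac{2\pi_0-1-y}{2}(z-z_0)+D(z),
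\]
where $D$ is convex and nonnegative, vanishes at $z_0$, and does not depend on
$y$. For $z\le0$, Pinsker's inequality gives
$D(z)\ge D(0)=\ln2-R_0\ge2(\pi_0-1/2)^2\ge1/72$.

Substitute $z=f(x)$. The factor $2\pi_0-1-y$ has mean zero under $\E_0$, and it
is independent of $x$ given $t$. By \eqref{eq:close}, the middle term therefore
has expectation $O(1/k)$. Hence the risk of $f$ is at least
\[
  R_0+\frac{\bbP_0(f\le0)}{72}-O(1/k).
\]
The constant $z_0$ has risk at most $R_0+O(1/k)$, so the hypothesis on $f$ gives
$\bbP_0(f\le0)\le0.072+O(1/k)$. Consequently, the event $\{f>0,\ t<0\}$ has
probability at least $1/3-0.072-O(1/k)\ge1/4$. The conditional error is
$1-\rho_0$ on this event and at least $\rho_0$ elsewhere, which proves the
theorem.
\end{proof}

\end{document}
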